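# The Minimum Number of Reliable Edges for Byzantine-Resilient Output Consensus of Dense Spatial Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many attack-proof edges must a twin layer add so that every follower tracks a leader despite Byzantine agents? We study this question for dense, nearly uniform spatial networks on a flat torus, with known topology and arbitrary relaying. There are $N$ followers of degree about $\Delta$, each with at most $\alpha\Delta$ Byzantine neighbors. In the plane, for every centrally symmetric convex communication footprint, we find the exact value of $\alpha$ at which the required number of edges jumps from $O(\sqrt{N\Delta})$ to $\Theta(N)$. For the square footprint, $\Theta(\sqrt{N\Delta})$ edges are necessary and sufficient for every $\alpha$ strictly between the classical limit $1/4$ and $3/8$. Enforcing strong robustness costs $\Theta(N)$ edges in that range. For the Euclidean ball in any dimension $d\ge2$, the required number above an explicit value $\alpha_d$ is $\Theta((\alpha-\alpha_d)^{(d+1)/2}N)$. The lower bounds cover all well-posed deterministic protocols. The designs give exponential tracking for every follower, including the attacked ones.

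**Index Terms:** Byzantine attacks, heterogeneous MASs, isoperimetry, topology design, twin layer.

## I. Introduction

Multi-agent systems (MASs) such as vehicle formations and sensor fields communicate over a limited range. When some agents are Byzantine, the network geometry decides whether the leader's state can reach the others. The usual defense discards extreme values and requires a robust graph [2]. Gong *et al.* [1] move this defense from the cyber-physical layer (CPL) to a programmable twin layer (TL), where reliable edges can be added. They seek the minimum number of such edges and give a heuristic that enforces strong $(2f+1)$-robustness. No lower bound accompanies it.

On general graphs, related placement problems are computationally hard [3], [4]. Strong robustness is also only a sufficient condition. Relaying weakens it [5], and with known topology solvability is governed by a cut condition [6].

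For spatial networks, earlier work concerns the unmodified graph. On the grid with a square footprint, Koo [7] and Bhandari and Vaidya [8] showed that the tolerable fraction of a neighborhood is asymptotically $1/4$. For the disk, [8] argues informally that it lies between about $0.23$ and $0.3$; see also [9]. These results leave open what added edges can achieve beyond such limits.

We answer this question for dense, nearly uniform networks on a torus, optimizing over both the edges and the protocol. The contributions are as follows.

1. For every symmetric convex planar footprint, we locate the boundary between sublinear and linear cost (Theorem 1). It is half the largest fraction of its neighbors that an agent does not share with an adjacent agent. For the square, reliable edges into a vanishing fraction of the agents raise the tolerance from $1/4$ to $3/8$.
2. For the Euclidean ball, we determine the cost up to factors depending only on $d$ (Theorem 2). It follows a power law with exponent $(d+1)/2$. The order-optimal design lies along one-dimensional wires in every dimension.
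3. With $\theta N$ further edges, for any fixed $\theta>0$, these designs need only a bounded number of signals per link (Theorem 3).

**Notations:** $D$ is the closed Euclidean unit ball of $\mathbb R^d$, and $|\cdot|$ denotes norm, length or cardinality. The *footprint* $\Omega=-\Omega\subseteq D$ is a convex body, and $\mu$ is Lebesgue measure scaled so that $\mu(\Omega)=1$. Positive constants $c,C$ depend only on $d$ and $\Omega$ and may change between lines. Constants $c_\alpha$ may also depend on $\alpha$.

## II. Preliminaries

### A. Robust Graph Theory

Let $\mathcal F$ be the set of followers and $\mathcal N_i$ the physical neighbors of $i$. A set $\mathcal X\subseteq\mathcal F$ is *$f$-local* if $|\mathcal X\cap\mathcal N_i|\le f$ for every $i\in\mathcal F$. For $\mathcal U\subseteq\mathcal F$, let $\partial\mathcal U$ be the set of followers outside $\mathcal U$ with a neighbor in $\mathcal U$. The graph is *strongly $r$-robust w.r.t. $\mathcal H$* if every nonempty $\mathcal U\subseteq\mathcal F\setminus\mathcal H$ has a member with at least $r$ neighbors outside $\mathcal U$.

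**Definition 1.** A *trap* for $\mathcal H$ is a nonempty set $\mathcal U\subseteq\mathcal F\setminus\mathcal H$ such that $\partial\mathcal U$ is a union of two $f$-local sets.

### B. Isoperimetry on the Sphere

Let $\sigma$ be the uniform probability measure on $S^{d+1}\subset\mathbb R^{d+2}$, and let $\operatorname{Per}$ be perimeter with the same normalization. Write $K(\xi,r)$ for the cap with center $\xi$ and geodesic radius $r$. Its measure is $V(r)$ and its perimeter is $V'(r)$. The closed $t$-neighborhood of $E$ is $E_t$.

**Lemma 1.**

(a) (Lévy–Schmidt, see [10].) If $E$ is closed and $\sigma(E)=V(r)>0$, then $\sigma(E_t)\ge V(r+t)$.

(b) (Bögelein–Duzaar–Fusco [11].) If $E$ has finite perimeter and $0<m_0\le\sigma(E)\le1-m_0$, then some cap $K$ of the same measure satisfies
$$\sigma(E\triangle K)^2\le C(d,m_0)(\operatorname{Per}E-\operatorname{Per}K).$$

(c) (Archimedes, see [12].) Projection onto the first $d$ coordinates sends $\sigma$ to the uniform probability measure on $D$.

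## III. Problem Formulation

### A. System Model and Related Assumptions

Agent $i$ has state $x_i=(y_i,v_i)$ and output $y_i$. The leader and the $N$ followers obey
$$\dot y_0=v_0,\quad \dot v_0=u_0,\qquad \dot y_i=v_i,\quad \dot v_i=F_ix_i+m_i(t)u_i+\psi_i(t).$$
The constant matrices $F_i$ may differ, and $u_0$ is unknown and bounded. Each follower measures only its own state.

The agents have fixed sites $p_i$ on the torus $\mathbb R^d/L\mathbb Z^d$. Two agents are linked when $p_i-p_j\in\Omega$. The leader's neighbors form the pinned set $\mathcal V_p$ and receive $x_0$.

**Assumption 1.** The torus is tiled by congruent cubes $Q$, called *cells*, of diameter in $[\delta/2,\delta]$. Each cell holds between $(1-\delta)\Delta\mu(Q)$ and $(1+\delta)\Delta\mu(Q)$ followers.

Fine lattices satisfy this assumption. So do independent uniform sites, with high probability, when $\Delta/\log N\to\infty$. It implies that $N\asymp\Delta L^d$, and that a region $S$ holds at most $(1+\delta)\Delta\mu(S+\delta D)$ followers.

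### B. Byzantine Attack Model

**Assumption 2.** The Byzantine set $\mathcal B\subseteq\mathcal F$ is $f$-local, where $f=\lfloor\alpha\Delta\rfloor$ and $0<\alpha<1/2$. Signals on physical links leaving $\mathcal B$ are arbitrary and may differ between links. As in [1], computations on the TL and signals on added edges cannot be attacked.

**Assumption 3.** The node attacks $m_i,\psi_i$ are unknown, measurable and bounded. Each scalar $m_i$ has a constant unknown sign and is bounded away from zero.

### C. Problem Formulation

A *protocol* gives each follower a deterministic causal law for its input and outgoing signals. The laws may depend on the whole graph. We require the usual well-posedness: every finite interconnection of copies of the agents, with each input fed by a copy of the proper sender, has a solution.

**Problem MRE** (Minimum Reliable Edges). Find the least number $M^*$ of directed edges whose addition allows some protocol to achieve $y_i-y_0\to0$ for all $i\in\mathcal F$, all initial states, all leader inputs and all admissible attacks.

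A statement holds *for dense networks* if, for fixed $\Omega$ and $\alpha$ and every sufficiently small $\delta$, it holds under Assumptions 1–3 whenever $\Delta$ and $L$ are sufficiently large. No relation between $\Delta$ and $L$ is imposed.

## IV. Main Results

### A. Estimation on the TL and Control on the CPL

The first lemma adapts the cut condition of [6] to tracking. Its proof uses the covering argument of [13], a decoder related to multi-hop trimming [5], and a funnel controller [14].

**Lemma 2.** $M^*$ is the minimum of $|\mathcal H\setminus\mathcal V_p|$ over all sets $\mathcal H\supseteq\mathcal V_p$ that have no trap. For any such set, tracking can be achieved at any prescribed exponential rate with continuous inputs.

We call the members of $\mathcal H$ *informed*.

**Proof.** *Necessity.* Let $\mathcal H$ consist of $\mathcal V_p$ and the heads of the added edges. Suppose $\mathcal U$ is a trap, and partition $\partial\mathcal U$ into $f$-local sets $\mathcal X_0,\mathcal X_1$.

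Take one copy of $\mathcal U$ and two copies, numbered $0$ and $1$, of every other agent. The two leaders rest at different outputs. Agents in copy $j$ listen to copy $j$ and to $\mathcal U$. Members of $\mathcal U$ listen to each other, to copy $1$ of $\mathcal X_0$, and to copy $0$ of $\mathcal X_1$. They have no other inputs.

For each $j$, the set $\mathcal U$ together with copy $j$ is an execution with Byzantine set $\mathcal X_j$. The outputs in $\mathcal U$ cannot converge to both leaders.

*Estimation.* Suppose $\mathcal H$ has no trap. Add an edge from the leader to each member of $\mathcal H\setminus\mathcal V_p$. Relay $x_0$ along every simple physical path that starts in $\mathcal H$, including paths of length zero.

Let $z_P$ be the value delivered by a path $P$. Let $\mathcal P_i(\mathcal X)$ be the set of these paths that end at $i$ and whose other vertices avoid $\mathcal X$. Follower $i$ computes, coordinatewise,
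$$z_i=\max_{\mathcal X\ f\text{-local}}\ \min_{P\in\mathcal P_i(\mathcal X)}z_P.\tag{1}$$

For $f$-local $\mathcal X$, the set $\mathcal P_i(\mathcal X\cup\mathcal B)$ is nonempty. Otherwise $i$, together with all followers that reach $i$ through senders outside $\mathcal X\cup\mathcal B$, would form a trap. Thus every minimum in (1) is at most $x_0$. The minimum for $\mathcal X=\mathcal B$ equals $x_0$, so $z_i=x_0$.

*Control.* Write $z_i=(z_{i,1},z_{i,2})$, fix $\lambda>0$, and set
$$\zeta=v_i-z_{i,2}+2\lambda(y_i-z_{i,1}),\qquad \varphi=(1+|\zeta(0)|)e^{-\lambda t},$$
$$w=\zeta/\varphi,\qquad k=(1-|w|^2)^{-1},\qquad u_i=k\cos(k)\,w.$$
On a bounded time interval where $|w|<1$, the state is bounded and
$$\tfrac{\varphi}{2}\tfrac{d}{dt}|w|^2=m_i(k-1)\cos k+O(1).$$
Choose a large multiple $k^*>k(0)$ of $\pi$ with $m_i\cos k^*<0$. The right side is negative for $k$ near $k^*$, so $k$ cannot cross $k^*$. Hence the solution is global and $|\zeta|<\varphi$. It follows that $y_i-y_0=O(e^{-\lambda t})$.

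Global existence uses only that $z_i$ is locally Lipschitz. The relays are feed-forward, so the protocol is well posed. ∎

### B. Traps and Volumes

Choose $\rho=1-C\delta$ with $\rho\Omega+2\delta D\subseteq\Omega$. Given $\mathcal U$, let $B$ be the union of the closures of the cells that contain a member of $\mathcal U$, lifted periodically to $\mathbb R^d$. Let $A$ be the complement of $B+\operatorname{int}(\rho\Omega)$. Put
$$a(x)=\rho^{-d}\mu(A\cap(x+\rho\Omega)),\qquad b(x)=\rho^{-d}\mu(B\cap(x+\rho\Omega)).$$
Let $\chi(x)$ be the smallest fraction of informed followers in a cell meeting $x+\rho\Omega$.

**Lemma 3.** For dense networks and nonempty $\mathcal U\subseteq\mathcal F\setminus\mathcal H$, the following hold.

(a) If $\mathcal U$ is a trap, then for every $x$,
$$1-a(x)-b(x)+\chi(x)b(x)\le2\alpha+C\delta.\tag{2}$$

(b) If every translate of $\Omega+\delta D$ holds at most $(2\alpha-\delta)\Delta$ members of $\partial\mathcal U$, then $\mathcal U$ is a trap.

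**Proof.** (a) Take a follower $i$ in the cell of $x$. The cells meeting $x+\rho\Omega$ contain only $i$ and neighbors of $i$, hence at most $2f+1$ members of $\partial\mathcal U$. If a cell meets the complement of $A\cup B$, all its followers belong to $\partial\mathcal U$. In a cell of $B$, all informed followers do. Therefore
$$(1-\delta)\Delta\rho^d(1-a-b+\chi b)\le2f+1.$$

(b) Split $\partial\mathcal U$ into two parts, as evenly as possible within each cell. A neighborhood meets $O_\delta(1)$ cells. It therefore holds at most $(\alpha-\delta/2)\Delta+O_\delta(1)\le f$ members of each part. ∎

### C. Planar Networks with an Arbitrary Footprint

Let $d=2$. For a unit vector $\nu$, put
$$h(\nu)=\max_{z\in\Omega}z\cdot\nu,\qquad \beta(\nu)=\mu\{z\in\Omega:|z\cdot\nu|\le h(\nu)/2\}.$$
Define
$$\alpha^-=\tfrac12\min_\nu\beta(\nu),\qquad \alpha^+=\tfrac12\max_{e\in\Omega}\mu\big(\Omega\setminus(\Omega+e)\big).$$

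The strip attack of [7] can use the cheapest direction. The next lemma shows that enclosing a bounded set, however irregular, costs as much as the most expensive direction.

**Lemma 4.** For every nonempty compact $B\subset\mathbb R^2$, there is an $x$ such that
$$\mu\big((x+\Omega)\cap((B+\Omega)\setminus B)\big)\ge2\alpha^+.$$

**Proof.** In unnormalized area, the left side is monotone in $\Omega$ and the right side is continuous in $\Omega$. Approximating from inside, we may assume that $\Omega$ is smooth and strictly convex.

*Step 1: Coordinates.* Let $e\in\partial\Omega$ attain the maximum defining $\alpha^+$. Let $w$ be the midpoint of a chord of $\Omega$ that is a translate of $[0,e]$. Write points as $sw+ye$. The chord of $\Omega$ at abscissa $s$ is then
$$I_s=[-g(-s),g(s)],\qquad |s|\le s_0,$$
where $g$ is strictly concave, $g(0)=1$, $g(\pm1)=1/2$, and $1<s_0\le2$.

The area of $\Omega\cap(\Omega+(t,g(t)))$ is proportional to
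$$\int\big(g(s)+g(t-s)-g(t)\big)_+\,ds.$$
The derivative at $t=0$ is $g(1)-g(-1)-2g'(0)$, and it vanishes by the choice of $e$. Hence $g'(0)=0$. So $g$ increases strictly up to $0$ and decreases strictly afterwards. Concavity also gives
$$g(s)+g(s')\ge1+g(s+s')\qquad\text{when }ss'\ge0.\tag{3}$$

In these coordinates, $\Omega\setminus(\Omega+e)$ has area $\int\min(1,|I_s|)\,ds$. It suffices to translate $B$ so that $(B+\Omega)\setminus B$ occupies length at least $\min(1,|I_s|)$ of every chord.

*Step 2: Position.* Put
$$\ell(s)=\max\{g(s)-1,\,-g(-s)\}.$$
The first term is the maximum for $|s|\le1$, and the second for $|s|\ge1$. Moreover $\ell\ge-1/2=\ell(\pm1)$. We claim that, after translating $B$:

- (P1) Every $(s,y)\in B$ with $|s|<s_0$ has $y\le\ell(s)$.
- (P2) A highest point $q=(s_q,y_q)$ of $B$ has $|s_q|\le1$.
- (P3) $B$ has a point with $0\le s\le s_0$ and $y\ge\ell(s)$, and a point with $-s_0\le s\le0$ and $y\ge\ell(s)$.

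Start with $q=0$. Extend $\ell$ continuously to a function $\ell_n$ on $\mathbb R$ that grows with slope $n$ away from $[-s_0,s_0]$. For $t\in[-1,1]$, let
$$H(t)=\max_{(s,y)\in B}\big(y-\ell_n(s-t)\big)\in[0,1/2].$$
Consider the set of $t$ having a maximizer with $s\ge t$, and the set of $t$ having one with $s\le t$. Both are closed, and they cover $[-1,1]$. Since $q$ is a maximizer at $t=\pm1$, both are nonempty. They therefore share a point $t$.

Move the origin to $(t,H(t))$. The two maximizers now satisfy $\ell_n(s)=y\le0$, so $|s|\le s_0+1/(2n)$. A subsequential limit as $n\to\infty$ gives (P1)–(P3).

*Step 3: Coverage.* Fix $0\le s<s_0$; negative $s$ follows by reflection. Let $p=(s_p,y_p)$ be the first point in (P3). By (P1) and (P2),
$$\ell(s_p)\le y_p\le y_q\le g(s_q)-1\le0.$$
The chord of $p+\Omega$ at $s$ is
$$J=[J_-,J_+]=[\,y_p-g(s_p-s),\ y_p+g(s-s_p)\,].$$
We show that $B+\Omega$ covers length at least $\min(1,|I_s|)$ of $I_s$.

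Case 1: $s_p\le s$. From $y_p\ge g(s_p)-1$ and (3), we get $J_+\ge g(s)$. Monotonicity gives $J_-\le-g(-s)$. Thus $I_s\subseteq J$.

Case 2: $s<s_p\le s+1$. Here $|J|\ge1$ and $J_-\le-1/2$. From $y_p\ge-g(-s_p)$ and (3), we get $J_+\ge1-g(-s)$. If $s\ge1$, these bounds give $I_s\subseteq J$. If $s<1$, each upper endpoint of $I_s$ and $J$ exceeds each lower endpoint by at least $1$. Thus $|I_s\cap J|\ge1$.

Case 3: $s_p>s+1$. Then $s<1$. By monotonicity and concavity,
$$g(s_q)-1\ge y_q\ge-g(-s_p)\ge-g(-s-1)\ge g(s-1)-1.$$
Hence $s_q\ge s-1$, and so $|s-s_q|\le1$. The chord of $q+\Omega$ at $s$ therefore contains $[y_q-\frac12,y_q+\frac12]$. This interval lies in $I_s$, because $y_q+\frac12\le\frac12\le g(s)$ and, by (3),
$$y_q-\tfrac12\ge-g(-s-1)-\tfrac12\ge-g(-s).$$

*Step 4: Removing $B$.* If $s\ge1$, then by (P1) the chord meets $B$ in at most one point. If $s<1$ and the chord misses $B$, nothing is removed. Otherwise, let $(s,y)$ be the highest point of $B$ on the chord. By (P1), $(y,y+1]\subseteq I_s$. This segment lies in $(B+\Omega)\setminus B$ because $[0,e]\subseteq\Omega$. ∎

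**Theorem 1.** For dense planar networks with any centrally symmetric convex footprint:

(i) If $\alpha<\alpha^+$, then $M^*\le C\sqrt{N\Delta}=O(N/L)$.

(ii) If $\alpha>\alpha^-$, then $M^*\ge c_\alpha\sqrt{N\Delta}$.

(iii) If $\alpha>\alpha^+$, then $c_\alpha N\le M^*\le N$.

**Proof.** (i) Inform all followers within distance $2$ of the two coordinate circles of the torus. This takes $O(L\Delta)=O(\sqrt{N\Delta})$ edges.

Suppose there is a trap. Its set $B$ consists of the periodic copies of a finite union of squares $B_0\subset[1,L-1]^2$. The set $(B_0+\rho\Omega)\setminus B_0$ avoids $B$, and it avoids $A$ up to a null set. Lemma 4, applied to $\rho\Omega$, gives a point where $1-a-b\ge2\alpha^+$. This contradicts (2) for small $\delta$, so Lemma 2 applies.

For the lower bounds it suffices to bound $|\mathcal H|$, since $|\mathcal V_p|\le2\Delta$ is negligible for large $L$.

(ii) By continuity, choose $\nu=k/|k|$, with $k$ a primitive integer vector, such that $\varepsilon=\alpha-\beta(\nu)/2>0$. The quantity $z\cdot\nu$ is defined modulo $L/|k|$. The torus thus contains $\lfloor L/(3|k|)\rfloor$ disjoint bands of width $3$ with normal $\nu$.

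If $|\mathcal H|\le c_\alpha L\Delta$, some band holds at most $\varepsilon\Delta$ informed followers. Let $\mathcal U\ne\emptyset$ be its other followers. Then $\partial\mathcal U$ consists of informed followers in the band and followers in the two adjacent strips of width $h(\nu)$.

A translate of $\Omega+\delta D$ meets at most one of these strips. The strip meets any translate of $\Omega$ in measure at most $\beta(\nu)$, since parallel chords of $\Omega$ do not lengthen away from the center. The count in Lemma 3(b) is therefore at most
$$(\beta(\nu)+\varepsilon+C\delta)\Delta=(2\alpha-\varepsilon+C\delta)\Delta.$$
So $\mathcal U$ is a trap.

(iii) Put $\varepsilon=\alpha-\alpha^+$. Given $\nu$, choose $e\in\Omega$ with $e\cdot\nu=h(\nu)$. A strip of width $h(\nu)$ with normal $\nu$ cuts each line parallel to $e$ in length $|e|$. Integrating over these lines, it meets any translate of $\Omega$ in measure at most $\mu(\Omega\setminus(\Omega+e))\le2\alpha^+$.

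Within distance $2$ of any point, the ring $(RD+\Omega)\setminus RD$ lies within $C/R$ of such a strip. Fix $R=R(\alpha)$ so large that any translate of the ring holds at most $(2\alpha^++\varepsilon/2+C\delta)\Delta$ followers in any translate of $\Omega+\delta D$.

If $|\mathcal H|\le c_\alpha N$, averaging gives a disk of radius $R$ with at most $\varepsilon\Delta/2$ informed followers. Its other followers form a trap by Lemma 3(b). Finally, informing everyone gives $M^*\le N$. ∎

**Remark 1.** Suppose instead that edges are added to enforce strong $(2f+1)$-robustness, as in [1]. The followers outside $\mathcal H$ can then be ordered so that each has $2f+1$ physical neighbors that are informed or earlier. No link is counted twice, so $(N-|\mathcal H|)(2f+1)\le(1+C\delta)N\Delta/2$. For $\alpha>1/4$ this gives
$$|\mathcal H|\ge\Big(1-\frac1{4\alpha}-C\delta\Big)N.\tag{4}$$
For $1/4<\alpha<\alpha^+$, any such design exceeds the optimum by a factor of at least $c_\alpha L$. □

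### D. Euclidean Networks: The Critical Exponent

Now let $\Omega=D$ and $d\ge2$. Define
$$D_\nu=\{z\in D:z\cdot\nu\ge1/2\},\qquad \gamma=\mu(D_\nu),\qquad \alpha_d=\tfrac12-\gamma.$$

We show that a cut costing within $\eta$ of a flat cut stays nearly flat over distances of order $\eta^{-1/2}$. It must then meet a sparse frame of lines. The lift to the sphere below is used in [12]. The passage from perimeter stability to neighborhood stability follows the idea of [15].

**Lemma 5.** Let $A,B\subseteq D$ be compact, with $\operatorname{dist}(A,B)\ge1$ and $\mu(A)=\mu(B)=m$. Then $m\le\gamma$. If $m\ge\gamma-\eta$, there is a unit vector $\nu$ with
$$\mu(A\triangle D_\nu)+\mu(B\triangle D_{-\nu})\le C\sqrt\eta.\tag{5}$$

**Proof.** Assume $m>0$. Let $\hat A,\hat B\subset S^{d+1}$ be the preimages of $A,B$. They have measure $m=V(\pi/3-s)$ for some $s$, and their geodesic distance is at least $\pi/3$.

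For $0<t<\pi/3$, the sets $\hat A_t$ and $\hat B_{\pi/3-t}$ overlap only in a positive level set of a distance function, which is null. At $t=\pi/6$, Lemma 1(a) excludes $s<0$. Thus $m\le\gamma$.

For (5), we may assume that $\eta$ is small, so that $s\le C\eta$. Applying Lemma 1(a) to both sets gives
$$V(\pi/3+t-s)\le\sigma(\hat A_t)\le V(\pi/3+t+s).$$
By the coarea formula,
$$\int_{\pi/12}^{\pi/4}\big(\operatorname{Per}\hat A_t-V'(\pi/3+t)\big)\,dt\le C\eta.$$
So for some $t\in[\pi/12,\pi/4]$, the perimeter of $\hat A_t$ exceeds that of a cap of equal measure by at most $C\eta$. Lemma 1(b) yields a point $\xi$ with
$$\sigma\big(\hat A_t\triangle K(\xi,\pi/3+t)\big)\le C\sqrt\eta.\tag{6}$$

We have $\hat A\subseteq K(\xi,\pi/2)$. Otherwise $\hat A_t$ would contain a cap of radius $\pi/24$ outside $K(\xi,\pi/3+t)$, contradicting (6).

Move each point of $\hat A\setminus K(\xi,\pi/3)$ a distance $t$ away from $\xi$ along its meridian. This map is injective, has Jacobian at least $2^{-d/2}$, and lands in $\hat A_t\setminus K(\xi,\pi/3+t)$. With $m\ge\gamma-\eta$, this gives
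$$\sigma(\hat A\triangle K(\xi,\pi/3))\le C\sqrt\eta.$$

Put $t'=\pi/3-t$. By (6), the part of $\hat B_{t'}$ outside $K(-\xi,\pi/3+t')$ has measure at most $C\sqrt\eta$. The same argument then gives $\sigma(\hat B\triangle K(-\xi,\pi/3))\le C\sqrt\eta$.

Finally, the last two coordinates of $\int_{\hat A}z\,d\sigma$ vanish by symmetry. This integral is within $C\sqrt\eta$ of a fixed positive multiple of $\xi$. Hence $\xi$ is within $C\sqrt\eta$ of a unit vector $(\nu,0,0)$. The cap of radius $\pi/3$ about that vector is the preimage of $D_\nu$, which proves (5). ∎

Call $x$ *balanced* if $a(x)=b(x)$.

**Lemma 6.** There are $c_0,\eta_0>0$, depending only on $d$, with the following property. Let $A,B\subset\mathbb R^d$ be closed with $\operatorname{dist}(A,B)\ge1$, and put $a(x)=\mu(A\cap(x+D))$ and $b(x)=\mu(B\cap(x+D))$. Suppose that $a+b\ge2\gamma-2\eta$ everywhere, where $0<\eta\le\eta_0$, and that $x^0$ is balanced.

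Then there is a coordinate direction $e_j$ such that every line parallel to $e_j$ within distance $c_0\eta^{-1/2}$ of $x^0$ passes within distance $1$ of a balanced point.

**Proof.** Lemma 5 assigns a direction $\nu(x)$ to each balanced point. Let $r=1/20$.

*Step 1: One move.* We claim that if $x$ is balanced, $w\perp\nu(x)$ and $|w|\le r^2$, then some balanced $x'$ satisfies
$$|x'-x-w|+|\nu(x')-\nu(x)|\le C\sqrt\eta.\tag{7}$$

Take $x=0$, $\nu=\nu(0)$ and $y=w+r\nu$. Every $z\in1.1D$ with $z\cdot\nu\ge-1/4$ is within $0.8$ of $D_\nu$. For small $\eta$, (5) puts every point of $D_\nu$ within $0.1$ of $A$. So no such $z$ belongs to $B$.

Any $z\in B\cap(y+D)$ therefore has $z\cdot\nu<-1/4$, and
$$|z|^2\le1+2z\cdot y\le1-r/2+2.2r^2<1.$$
Thus $B\cap(y+D)\subseteq D$. The ball $y+D$ also misses the points of $D_{-\nu}$ with $z\cdot\nu<r-1$. Hence $b(y)\le\gamma-c+C\sqrt\eta$.

On the other hand, $z\in D_\nu$ implies $|z-y|^2\le1-r+4r^2<1$. Hence $a(y)\ge\gamma-C\sqrt\eta>b(y)$. Symmetrically, $a<b$ at $w-r\nu$. By continuity, some $x'=w+\tau\nu$ with $|\tau|<r$ is balanced.

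Put $\nu'=\nu(x')$. The ball $G=\nu/2+0.4D$ lies in both $D$ and $x'+D$. By (5), the half-spaces
$$\{z\cdot\nu\ge1/2\}\quad\text{and}\quad\{(z-x')\cdot\nu'\ge1/2\}$$
differ inside $G$ by measure at most $C\sqrt\eta$. The first bisects $G$. Comparing volumes gives $|(\nu/2-x')\cdot\nu'-1/2|\le C\sqrt\eta$. Comparing first moments about the center of $G$ gives $|\nu'-\nu|\le C\sqrt\eta$. Together these imply $|\tau|\le C\sqrt\eta$, which proves (7).

*Step 2: Iteration.* Choose $j$ with $|\nu_j(x^0)|\ge d^{-1/2}$, and fix a line as in the statement. Let $\tau_0=r^2/(1+2\sqrt d)$.

Suppose the current balanced point is farther than $1$ from the line and has $|\nu_j|\ge\frac12d^{-1/2}$. Let $n\perp e_j$ be the unit vector pointing toward the line. Apply (7) with
$$w=\tau_0\Big(n-\frac{n\cdot\nu}{\nu_j}e_j\Big).$$
For small $\eta_0$, the distance to the line falls by at least $\tau_0/2$.

At most $2c_0/(\tau_0\sqrt\eta)$ moves occur, and they change $\nu$ by at most $2Cc_0/\tau_0$ in total. For small $c_0$ this is below $\frac12d^{-1/2}$. The condition on $\nu_j$ thus persists until the distance is at most $1$. ∎

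**Theorem 2.** Consider dense networks with $\Omega=D$ and $d\ge2$. If $\alpha_d<\alpha<1/2$, then
$$c\,(\alpha-\alpha_d)^{(d+1)/2}N\le M^*\le C\,(\alpha-\alpha_d)^{(d+1)/2}N,$$
where $c,C$ depend only on $d$. If $\alpha<\alpha_d$, then $M^*=0$.

**Proof.** For any trap, $a=0$ on $B$, and $b=0$ at the leader's site. By continuity there is a balanced point. We apply Lemmas 5 and 6 after rescaling by $1/\rho$. At a balanced point, $1-a-b\ge1-2\gamma=2\alpha_d$. If $\alpha<\alpha_d$, this contradicts (2), so $M^*=0$.

Now let $\varepsilon=\alpha-\alpha_d>0$.

*Upper bound.* Since $M^*\le N$, we may assume that $\varepsilon$ is small. Put $\eta=2\varepsilon$ and $\chi_0=3\eta/\gamma$. Choose $\Lambda$ such that $L/\Lambda$ is an integer and
$$\tfrac12c_0(d\eta)^{-1/2}\le\Lambda\le c_0(d\eta)^{-1/2}.$$
Call the axis-parallel lines through $\Lambda\mathbb Z^d$ *wires*. In each cell within distance $2$ of a wire, inform a fraction between $\chi_0$ and $2\chi_0$ of the followers. The number of edges is at most
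$$C\chi_0\Lambda^{1-d}N\le C\varepsilon^{(d+1)/2}N.$$

Suppose there is a trap. For small $\delta$, the right side of (2) is at most $2\alpha_d+2\eta$. Hence $a+b\ge2\gamma-2\eta$ everywhere. Every point is within $\sqrt d\,\Lambda/2$ of a wire in each coordinate direction. Lemma 6 therefore gives a balanced point within distance $1$ of a wire. There $\chi\ge\chi_0$ and $a=b\le\gamma$, so
$$1-a-b+\chi b\ge1-(2-\chi_0)\gamma=2\alpha_d+3\eta.$$
This contradicts (2).

*Lower bound.* Consider a unit ball meeting a spherical shell of thickness $1$ and inner radius at least $R-1\ge9$. Slice the ball by lines parallel to the line through the two centers.

A line at offset $s\le1$ meets the nearby part of the shell in length at most $1+CR^{-2}$. Indeed, this bounds the derivative of $\sqrt{r^2-s^2}$ in $r$. The integral of $\min(1,\text{chord length})$ is the volume of the central slab of width $1$. So the ball meets the shell in measure at most $2\alpha_d+CR^{-2}$.

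Take $R=C_1\varepsilon^{-1/2}$, with $C_1$ so large that $R\ge10$ and $CR^{-2}\le\varepsilon/2$. For a uniformly random center $o$, the shell
$$S=\{R\le|z-o|\le R+3\}$$
holds on average at most $CR^{d-1}|\mathcal H|\Delta/N$ informed followers. If $|\mathcal H|\le c\varepsilon^{(d+1)/2}N$, some such shell holds at most $\varepsilon\Delta/2$ of them.

Let $\mathcal U\neq\emptyset$ be the other followers of $S$. Then $\partial\mathcal U$ consists of informed followers in $S$ and followers in the two adjacent shells of thickness $1$. A ball of radius $1+\delta$ meets at most one of those two shells. It thus holds at most
$$(2\alpha_d+\varepsilon+C\delta)\Delta=(2\alpha-\varepsilon+C\delta)\Delta$$
members of $\partial\mathcal U$. By Lemma 3(b), $\mathcal U$ is a trap. Since $|\mathcal V_p|$ is negligible for large $L$, Lemma 2 gives the bound. ∎

### E. Implementation with Bounded Link Load

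The decoder (1) is exponentially large. Pairwise independent sampling [16] reduces it to many instances of bounded size.

**Theorem 3.** Fix $\theta>0$. For dense networks, tracking as in Lemma 2 is achievable with $O(1)$ signals per link and $O(\Delta)$ comparisons per follower per evaluation, using at most

- $\theta N$ edges, under the hypotheses of Theorem 1(i);
- $\big(\theta+C(\alpha-\alpha_d)_+^{(d+1)/2}\big)N$ edges, if $\Omega=D$ and $\alpha\ne\alpha_d$.

The load constants and the required sizes of $\Delta$ and $L$ depend on $\Omega,\alpha,\delta,\theta$. The load constants do not depend on $N$ or $\Delta$.

**Proof.** Choose $\alpha'\in(\alpha,1/2)$. In the first case, take $\alpha'<\alpha^+$. In the second, take $\alpha'<\alpha_d$ if $\alpha<\alpha_d$, and $\alpha'-\alpha_d\le2(\alpha-\alpha_d)$ otherwise.

Cut the torus into cubic tiles of large bounded side, using hyperplanes that include the coordinate hyperplanes. Inform all followers within distance $3$ of a tile boundary. This costs at most $\theta N$ edges. A relay path can start at its last informed vertex, so each tile can be treated separately.

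*Samples.* Fix a large integer $k$. For large $\Delta$, there is a prime $q$ with
$$(1-2\delta)\Delta\mu(Q)\le kq\le(1-\delta)\Delta\mu(Q).$$
In each cell, select $k$ disjoint groups of $q$ followers, each indexed by $\mathbb F_q$. A *sample* takes one member of each group. It satisfies Assumption 1 with $\Delta'=k/\mu(Q)$.

Where wires are needed, inform whole groups. By the proofs of Theorems 1 and 2, no sample has a trap for $f'=\lfloor\alpha'\Delta'\rfloor$.

Call a set *light* if it has at most $f'$ members in $Q+\Omega$ for every cell $Q$. Light subsets of a sample are $f'$-local. Hence (1), taken over light subsets of the sample in a tile, is correct whenever the sampled Byzantine set in that tile is light. Call such samples *good*.

*Most samples are good.* Label the groups of a tile by distinct elements $l\in\mathbb F_q$. For each $(s,t)\in\mathbb F_q^2$, use the sample that takes member $s+tl$ of group $l$. These choices are uniform and pairwise independent.

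The number of sampled Byzantine agents in $Q+\Omega$ has mean at most $(\alpha+C\delta)\Delta'$, and its variance is at most its mean. Apply Chebyshev's inequality and a union bound over the boundedly many relevant cells. For large $k$, at most $\delta q^2$ samples are not good.

*Voting.* Each group member belongs to $q$ samples and takes the median of its $q$ results. At most a fraction $2\delta$ of each group obtains a wrong median.

Each uninformed follower $i$ then takes the median of the values reported by group members in cells contained in $p_i+\Omega$. There are $n\ge(1-C\delta)\Delta$ reports, and at most $f+2\delta n<n/2$ are wrong. Thus $z_i=x_0$.

Two followers share at most one sample, and each sample has bounded size within a tile. This gives the load bounds. ∎

## V. Numerical Examples

The following values are evaluated from the formulas above.

For the square, the largest value of $\mu(\Omega\setminus(\Omega+e))$ is $3/4$, attained at a corner. Hence $\alpha^+=3/8$, while $\alpha^-=1/4$. At $\alpha=1/3$, (4) shows that strong robustness needs added edges into at least about a quarter of the followers. The design of Theorem 1 uses about $8N/L$ edges.

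| Footprint | Range of $\alpha$ | Order of $M^*$ |
|---|---|---|
| Square | $1/4<\alpha<3/8$ | $\sqrt{N\Delta}$ |
| Square | $\alpha>3/8$ | $N$ |
| Disk | $\alpha>\alpha_2=\frac16+\frac{\sqrt3}{4\pi}$ | $(\alpha-\alpha_2)^{3/2}N$ |
| Ball in $\mathbb R^3$ | $\alpha>\alpha_3=11/32$ | $(\alpha-\alpha_3)^2N$ |

## VI. Conclusion

In dense spatial networks, the value of reliable edges depends on the shape of the footprint. For a square, a sublinear number raises the tolerable fault fraction by half. For a Euclidean ball, a sublinear number does not raise it, and further tolerance has a power-law cost with exponent $(d+1)/2$. The leading constants, the behavior at the critical values, and general footprints in three or more dimensions remain open.
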